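\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[small]{caption}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\case}[1]{\medskip\noindent\underline{#1}\ }
\allowdisplaybreaks

\title{\bf The Price of Stability of Modified Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a modified Schelling game, $n$ agents of $k$ types jump between the nodes of a connected graph. Each of them maximizes the fraction of friends in her neighborhood, in which she also counts herself. The price of anarchy of these games is known exactly, but for $k\ge2$ the price of stability was only known to lie between a constant and $2n$. We determine its order of growth for every fixed $k$. Over games that have an equilibrium, at most $n$ agents, and at least two agents per type, it is $\Theta(\sqrt n)$ for $k=2$ and $\Theta(n)$ for every fixed $k\ge3$. If the types have equal size, its supremum over all $n$ is $\Theta(k)$. For one type, we reduce the upper bound from $3/2$ to $1.183$ for all $n$, and to $1.098$ for large $n$; the known lower bound is $15/14\approx1.071$.
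\end{abstract}

\section{Introduction}

\citet{S69,S71} explained residential segregation through a process in which agents of two types live on a line or a grid, and move whenever too few of their neighbors resemble them. In the game-theoretic versions of this process \citep{CLM18,EGISV19}, the locations form an arbitrary graph and the agents choose where to move so as to maximize a utility function.

\citet{KKV21} proposed \emph{modified Schelling games}, in which an agent with $F$ friends and $E$ enemies around her has utility $F/(1+F+E)$. The extra $1$ in the denominator makes many friends preferable to few, even when no enemy is near. They proved that the price of anarchy is exactly $2-2/n$ for one type. For $k\ge2$ types with at least two agents each, they proved that it is exactly $\frac{2n(n-k)}{n+2}$, and exactly $2k$ if the types have equal size.

Their results leave much more room for the price of stability, which measures the quality of the best equilibrium. For one type they placed it in $[15/14,3/2]$. For two types they gave a lower bound of $4/3$, and they singled out upper bounds for $k\ge2$ as an open problem. The obstacle is that improving jumps may cycle, so one cannot simply follow them from an optimal assignment to an equilibrium.

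\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & previous bounds & this paper & \\
\midrule
$k=1$ & $[\frac{15}{14},\frac32]$ & $\le\min\{\frac{240}{203},\frac{1470}{1339}(1+\frac2n)\}$ & Theorem~\ref{thm:one}\\[3pt]
$k=2$ & $[\frac43,2n]$ & $\Theta(\sqrt n)$ & Theorem~\ref{thm:two}\\[3pt]
fixed $k\ge3$ & $\le 2n$ & $\Theta(n)$ & Theorem~\ref{thm:three}\\[3pt]
balanced, $k\ge4$ & $\le 2k$ & $\ge k/3$ & Theorem~\ref{thm:balanced}\\
\bottomrule
\end{tabular}
\caption{The price of stability. All previous bounds are due to \citet{KKV21}. For $k\ge2$, every type has at least two agents. Lower bounds that do not involve $n$ are approached as $n$ grows.}
\label{tab:results}
\end{table}

\subsection*{Our setting and contribution}

We work in the model of \citet{KKV21}, on arbitrary connected graphs. As usual, the price of stability refers to games that have an equilibrium. Table~\ref{tab:results} lists our bounds.

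Our main result is that the price of stability is $\Theta(\sqrt n)$ for two types, and $\Theta(n)$ for every fixed number $k\ge3$ of types. It is thus polynomially smaller than the price of anarchy for two types, and of the same order from three types on. The upper bound for two types uses no dynamics: an equilibrium of very low welfare has so much structure that permuting the agents turns it into a good equilibrium. For the lower bounds, we construct graphs that have a bad equilibrium and no good one. We also show that the price of stability of balanced games is linear in $k$.

For one type, we analyze the dynamics that gives priority to agents of minimum utility, by counting the edges that it eventually destroys. For large $n$, the resulting upper bound is within $2.5\%$ of the known lower bound. We do not determine the exact constant.

\subsection*{Related work}

\citet{EGISV19} studied jump games with the standard utility $F/(F+E)$. They showed that the price of stability can be unbounded if \emph{stubborn} agents, who never move, are allowed, and that it is at least $34/33$ without them. \citet{KKV23} raised the latter bound to $2$ for two types. \citet{KBFN21} proved that deciding whether an equilibrium exists is NP-hard even without stubborn agents. For swap games, \citet{AEGV20} gave a lower bound of $4/3$ on the price of stability, and \citet{BBLM22} gave polynomial lower bounds for single-peaked utilities and a different objective. None of these results concerns the modified utility. One-type games are a special case of the anonymous games of \citet{DESV26}, who study existence and complexity. To our knowledge, the price of stability bounds of \citet{KKV21} have not been improved before.

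We borrow several ideas. The minimum-utility dynamics is the one \citet{KKV21} used for their bound of $3/2$. Bounding the welfare through a single empty node, as in \eqref{eq:empty} below, is the method behind the price of anarchy bounds of \citet{EGISV19} and \citet{KKV21}. The gadget of Lemma~\ref{lem:gadget} is a variant of the three-node improvement cycles in these two papers. The idea of leaving a fixed number of agents to compete for such a gadget comes from the hardness proof of Elkind \emph{et al.} The use of a single empty node and many leaves in Theorem~\ref{thm:balanced} follows their example of a game with no equilibrium.

\section{Preliminaries}

A \emph{modified $k$-Schelling game} consists of $n$ agents, divided into $k$ types, and a simple connected graph with more than $n$ nodes, called the \emph{topology}. Throughout, every type has at least two agents. The game is \emph{balanced} if all types have the same size. Two agents are \emph{friends} if they share a type, and \emph{enemies} otherwise. An \emph{assignment} places the agents on distinct nodes. We name types by colors, give each occupied node the color of its agent, and call a set of nodes \emph{full} if none of them is empty.

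An agent adjacent to $F$ friends and $E$ enemies has utility $F/(1+F+E)$. It is convenient to work with her \emph{score} $F/(1+E)$. Score $x$ corresponds to utility $x/(1+x)$, so both induce the same preferences. An empty node \emph{offers} an agent the score she would have after jumping there. An assignment is an \emph{equilibrium} if no empty node offers any agent more than her current score. Every equilibrium has the following property.
\begin{quote}
$(\ast)$ If an agent has score $0$, then no other agent of her type has an empty neighbor.
\end{quote}

The social welfare $\SW(\vv)$ of an assignment $\vv$ is the sum of the utilities, and $\opt<n$ is its maximum. For a game that has an equilibrium, the \emph{price of stability} is $\opt$ divided by the largest welfare of an equilibrium; the \emph{price of anarchy} uses the smallest instead. For a class of games, we take the supremum over the members that have an equilibrium.

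Two of our constructions share a building block. An \emph{$(a,B)$-gadget attached to} a set $U$ of nodes consists of four further nodes $\alpha,\alpha',\beta,\beta'$, which induce exactly the edges $\alpha\beta$ and $\alpha'\beta'$. Each $\alpha$-node has $a$ neighbors in $U$, and each $\beta$-node has $Ba+1$.

\begin{lemma}\label{lem:gadget}
Let $B\ge3$. Suppose that the agents of one type occupy exactly $U$ and three nodes of an $(a,B)$-gadget attached to $U$, whose fourth node is empty. Suppose also that the $\alpha$-nodes are adjacent to no agent of another type, and each $\beta$-node to exactly $B-1$ such agents. Then the assignment is not an equilibrium.
\end{lemma}

\begin{proof}
By symmetry, the empty node is $\alpha'$ or $\beta'$. If it is $\alpha'$, it offers $a+1$ to the agent on $\beta$, whose score is $a+2/B$. If it is $\beta'$, it offers $a+1/B$ to the agent on $\alpha'$, whose score is $a$.
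\end{proof}

\section{One-type Games}

With one type, an assignment is a set $S$ of $n$ nodes. The agent on $v$ has utility $f(\deg_S v)$, where $f(d)=d/(d+1)$ and $\deg_S$ is the degree in the subgraph induced by $S$.

\begin{theorem}\label{thm:one}
Every modified $1$-Schelling game with $n$ agents has price of stability at most
\[
\min\left\{\frac{240}{203},\ \frac{1470}{1339}\Big(1+\frac2n\Big)\right\}.
\]
\end{theorem}

If an agent of degree $d$ gains by jumping to a node, then so does every agent of degree less than $d$. Hence, outside equilibrium, some agent of minimum degree has an improving jump. Start from an optimal assignment $S_0$ and perform such jumps for as long as possible. In step $t$, an agent of minimum degree $d_t$ in $S_{t-1}$ moves to a node $v_t$, which gives $S_t$. Each step increases the number of induced edges, so the process ends at an equilibrium $S_T$. Write $D_v=\deg_{S_T}v$. The topology is connected, so an isolated agent could jump next to another agent. Thus $D_v\ge1$ for all $v\in S_T$.

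Let $P_t=S_t\cap S_{t+1}\cap\dots\cap S_T$, so that $P_0\subseteq\dots\subseteq P_T=S_T$ and $P_{t-1}=P_t\setminus\{v_t\}$. If $v=v_t\in P_t$, we say that $v$ is \emph{settled} in step $t$, and we set $c_v=\min\{d_t,D_v-1\}$. For $v\in P_0$ we set $c_v=0$. Finally, let $M_j(S)=\sum_{v\in S}\min\{\deg_S v,j\}$.

\begin{lemma}\label{lem:edges}
For all $t$ and all $j\ge1$,
\[
M_j(S_t)\le\sum_{v\in P_t}\min\{D_v,j\}+2\sum_{v\in S_T\setminus P_t}c_v .
\]
\end{lemma}

\begin{proof}
Let $q_t$ be the number of edges induced by $S_t$ that have an endpoint outside $P_t$. Deleting these edges lowers $M_j(S_t)$ by at most $2q_t$, and leaves only edges inside $P_t\subseteq S_T$. It therefore suffices to show that $q_t\le\sum_{v\in S_T\setminus P_t}c_v$.

We use backward induction from $q_T=0$. Step $t$ removes $d_t$ of the counted edges. If $v_t\notin P_t$, it adds at least $d_t+1$, so $q_{t-1}\le q_t$. If $v_t\in P_t$, then at most $D_{v_t}$ neighbors of $v_t$ lie in $P_t$, so the step adds at least $\max\{0,d_t+1-D_{v_t}\}$ counted edges. In this case $q_{t-1}\le q_t+c_{v_t}$.
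\end{proof}

The next lemma combines these inequalities, using a different time for each $j$.

\begin{lemma}\label{lem:concave}
Let $g:\{0,1,2,\dots\}\to[0,1]$ be nondecreasing and concave, with $g(0)=0$, $g(1)\le f(1)$ and $g(2)\le f(2)$. For $D\ge2$, define
\[
A_1(D)=(D-1)g(D)-(D-2)g(D-1),\qquad A_0(D)=Dg(D-1)-(D-1)g(D-2).
\]
If $\eta\in\{0,1\}$ and $A_\eta(D)\le f(D)$ for all $D\ge3$, then
$\sum_{v\in S_0}g(\deg_{S_0}v)\le\SW(S_T)+\eta$.
\end{lemma}

\begin{proof}
Let $\delta_j=g(j)-g(j-1)$, $\delta_\infty=0$, and $\mu_j=\delta_j-\delta_{j+1}\ge0$. Then $g(d)=\sum_{j\ge1}\mu_j\min\{d,j\}$ and $\sum_j j\mu_j\le1$. Moreover,
\[
A_1(D)=g(D-1)+(D-1)\delta_D\le g(D-1)+(D-1)\delta_{D-1}=A_0(D).
\]
Since $A_1(2)=g(2)$, we have $A_1(D)\le f(D)$ for all $D\ge2$, for either value of $\eta$.

Let $t_j$ be the last time $t$ with $M_j(S_t)\ge(n-\eta)j$, or $0$ if there is none. In both cases $M_j(S_0)\le M_j(S_{t_j})+\eta j$. As $M_j(S)/j$ is nonincreasing in $j$, we have $T=t_1\ge t_2\ge\cdots$. So every $v\in S_T$ has an index $i_v\in\{1,2,\dots,\infty\}$ such that $v\in P_{t_j}$ exactly when $j\le i_v$.

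If $v$ is settled in step $t$, then $S_t$ has minimum degree at least $d_t-1$, and at most $d_t$ of its nodes have degree $d_t-1$. Hence $t_j\ge t$ for all $j\le d_t-1+\eta$. It follows that $c_v\le i_v+1-\eta$.

Apply Lemma~\ref{lem:edges} at time $t_j$, multiply by $\mu_j$, and sum over $j$. This gives
$\sum_{v\in S_0}g(\deg_{S_0}v)\le\eta+\sum_{v\in S_T}\Phi_v$, where, omitting the subscript $v$ and writing $e=\min\{D,i\}$,
\[
\Phi=\sum_{j\le i}\mu_j\min\{D,j\}+2c\sum_{j>i}\mu_j=g(e)+(2c-e)\delta_{i+1}.
\]
It remains to check that $\Phi\le f(D)$.
\begin{itemize}
\item If $D=1$, then $c=0$ and $\Phi\le g(1)$.
\item If $D\ge2$ and $i\ge D$, then $c\le D-1$ gives $\Phi\le g(D)+(D-2)\delta_D=A_1(D)$.
\item If $i=D-1$, then $c\le D-1$ gives $\Phi\le g(D-1)+(D-1)\delta_D=A_1(D)$.
\item If $i\le D-2$, then $\Phi\le g(i)+(i+2-2\eta)\delta_{i+1}=A_\eta(i+2-\eta)\le f(i+2-\eta)\le f(D)$.\qedhere
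\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The running means $y_d=(x_0+\dots+x_d)/(d+1)$ of a concave sequence are concave. Indeed, with $\Delta x_d=2x_d-x_{d-1}-x_{d+1}$, this follows by induction from the identity $(d+2)\Delta y_d=\Delta x_d+(d-1)\Delta y_{d-1}$, whose last term is absent for $d=1$.

First take $\eta=1$, $g(0)=0$, $g(1)=1/2$, and $g(d)=\frac1{d-1}\sum_{i=2}^d f(i)$ for $d\ge2$. The first increments of $g$ are $\frac12,\frac16,\frac1{24}$, so $g$ is concave. Also $A_1(D)=f(D)$. Let $\rho=1470/1339$. When $d\ge3$ replaces $d-1$, the quantity $\rho\sum_{i=2}^d f(i)-(d-1)f(d)$ changes by
\[
f(d)\Big(\rho-1-\frac{d-2}{d^2}\Big),
\]
which is negative for $3\le d\le7$ and positive for $d\ge8$. Its minimum is therefore at $d=7$, where it equals $\rho\cdot\frac{1339}{280}-\frac{21}4=0$. Thus $f\le\rho g$, and Lemma~\ref{lem:concave} yields $\opt\le\rho(\SW(S_T)+1)$. Since $\SW(S_T)\ge n/2$, this proves the second bound.

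Next take $\eta=0$, $g(0)=0$, and $g(d)=\frac1{d+1}\big(1+\sum_{i=3}^{d+1}f(i)\big)$ for $d\ge1$. These values are running means of the concave sequence $\frac5{12},\frac7{12},f(3),f(4),\dots$, and the first increments of $g$ are $\frac12,\frac1{12}$. So $g$ is concave, $g(1)=1/2$, $g(2)=7/12$, and $A_0(D)=f(D)$ for $D\ge3$. Let $\rho=240/203$. The quantity $\rho\big(1+\sum_{i=3}^{d+1}f(i)\big)-d$ has increments $\rho f(d+1)-1$, which are negative for $d\le4$ and positive for $d\ge5$. It vanishes at $d=4$. Hence $f\le\rho g$, and $\opt\le\rho\,\SW(S_T)$.
\end{proof}

\section{Multi-type Games}

\subsection{Two Types}

\begin{theorem}\label{thm:two}
The price of stability of modified $2$-Schelling games with at most $n$ agents, and at least two per type, is $\Theta(\sqrt n)$.
\end{theorem}

The two directions are Lemmas~\ref{lem:two-upper} and~\ref{lem:two-lower}. Games with fewer than $121$ agents contribute only a constant, by the price of anarchy bound quoted in the introduction.

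\begin{lemma}\label{lem:two-upper}
If a modified $2$-Schelling game with $n\ge121$ agents has an equilibrium, then it has one with welfare at least $\sqrt n/4$. Its price of stability is thus at most $4\sqrt n$.
\end{lemma}

\begin{proof}
Let there be $N\ge n/2$ blue and $R$ red agents. Put $w=\sqrt n/4\ge11/4$, and let $\vv$ be an equilibrium with $\SW(\vv)<w$.

Consider an empty node with $x$ blue and $y$ red neighbors. Each blue agent has utility at least $\frac{x-1}{x+y+1}$ if she is adjacent to it, and at least $\frac{x}{x+y+1}$ otherwise. The same holds for red agents with $y$ in the numerators. Hence
\begin{equation}\label{eq:empty}
\SW(\vv)\ge\frac{(N-1)x+(R-1)y}{x+y+1}.
\end{equation}
If $x\ge1$, then $R\ge y$ and $N\ge8w^2$ give
\[
(N-1)x+(R-1)y-w(x+y+1)\ge N-1-2w+y(y-1-w)\ge8w^2-1-2w-\frac{(w+1)^2}4>0,
\]
which contradicts \eqref{eq:empty}. So no blue agent has an empty neighbor. By connectivity some empty node has $y\ge1$, and \eqref{eq:empty} gives $R\le2w+1$.

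Let $I$ be the set of blue nodes with no blue neighbor. All neighbors of these nodes are red. Every other blue agent has utility at least $1/(R+2)$, so $|I|\ge n-R-w(R+2)$. Since
\[
2R^2+2R+w(R+2)\le10w^2+15w+4\le16w^2=n,
\]
we get $|I|\ge2R^2+R$. Call a red node \emph{heavy} if it has more than $2R$ neighbors in $I$. The other red nodes have at most $2R^2$ neighbors in $I$ altogether. So there is a set $J\subseteq I$ of $R$ nodes whose neighbors are all heavy.

Fix a heavy node $h$. Its agent has score less than $1$, while an empty node next to another red agent would offer her at least $1$. Hence $h$ is the only occupied node with an empty neighbor.

Now put the red agents on $J$, and the blue agents on all other nodes occupied in $\vv$. A blue agent on a heavy node has at least $R+1$ friends and at most $R$ enemies around her. Any other blue agent has at least one friend and no enemy around her. So all blue agents have score at least $1$. An empty node is adjacent to no occupied node other than $h$, which is now blue. It offers at most $1$ to a blue agent, and $0$ to a red one. The new assignment is therefore an equilibrium, with welfare at least $N/2\ge w$.
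\end{proof}

This proof breaks down when about $\sqrt n$ red agents form a clique, since each of them can then tolerate about $\sqrt n$ blue neighbors. Our lower bound starts from such an equilibrium. We add a large clique, which makes the optimum large, and two gadgets, which prevent either type from settling in it.

\begin{lemma}\label{lem:two-lower}
For every sufficiently large odd $p$, there is a modified $2$-Schelling game with $n=1001p(p+1)$ agents that has an equilibrium and has price of stability $\Omega(p)$.
\end{lemma}

\begin{proof}
There are $R=1001p$ red and $N=Rp$ blue agents. Note that $R$ is odd. The topology has the following parts.
\begin{itemize}
\item A clique $X$ of \emph{hubs} $h_1,\dots,h_R$, of which $500p$ are called \emph{gates}. For each $i$ (modulo $R$), there is a \emph{block} of $p$ nodes adjacent only to $h_i$ and $h_{i+1}$. The $n$ hubs and block nodes form the \emph{home}.
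\item A clique $K=K_0\cup K_1\cup K_2$, with $|K_0|=R-3$, $|K_1|=N-R$ and $|K_2|=2N$. Each node of $K_1$ is adjacent to $4$ gates and each node of $K_2$ to $8$ gates, assigned in round-robin order.
\item An $(\lfloor R/4\rfloor,3)$-gadget $\Gamma_R$ attached to $K_0$, and an $(\lfloor N/6\rfloor,3)$-gadget $\Gamma_N$ attached to $K_1$. Each $\beta$-node is also adjacent to two gates. Let $\Gamma=\Gamma_R\cup\Gamma_N$.
\item One private \emph{leaf} for each node of $K\cup\Gamma$.
\end{itemize}
Every gate has between $p$ and $41p$ neighbors in $K$, so every hub has at most $44p$ neighbors outside $X$. At least $N-R$ nodes of $K_2$ are always empty. In particular, given $O(1)$ hubs, some empty node of $K_2$ is adjacent to none of them.

Placing blue in $K_2$ and red on block nodes shows that $\opt\ge N-1$. Placing red on the hubs and blue on the blocks gives an equilibrium: no empty node has a blue neighbor, none has more than $8$ red neighbors, and red agents have score $(R-1)/(2p+1)>8$.

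It remains to show that every equilibrium has welfare $O(p)$. Fix one, and let $b$ and $r$ be the numbers of blue and red agents in $K$. We show that the first two of the following cases cannot occur.

\case{Case 1: $b\ge3R$.}
An empty node of $K$ offers each blue agent at least $(b-1)/(R+1)>2$. So no block node or leaf is blue, and $b\ge N-R-8$. Consequently, all blue agents have score $\Omega(p)$, and red agents in $K$ have score $O(1/p)$.

Suppose that $r\ge2$. By $(\ast)$, all red agents have positive score. If $h_i$ is red, then its block with $h_{i+1}$ is entirely red, because an empty node there would offer at least $1/2$ to a red agent in $K$. Then $h_{i+1}$, which has degree $O(p)$, is not empty, as it would offer that agent $\Omega(1)$. Nor is it blue, as its agent would have score $O(1)$. So one red hub forces all $R$ hubs to be red, which is impossible. Hence the home contains no red agent. The neighbor of a red leaf is red. Conversely, the leaf of a red node of $K\cup\Gamma$ is red, since otherwise it would be empty and offer $1$ to some red agent in $K$. So $R$ is even, a contradiction.

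Thus $r\le1$. An empty node of $K_2$ now has at most $10$ red neighbors, and offers blue agents $\Omega(p^2)$. Nodes outside $K\cup\Gamma_N$ have degree $O(p)$, so all blue agents are in $K\cup\Gamma_N$.

Suppose that two red agents have score $0$. By $(\ast)$, no red agent has an empty neighbor. Then none is in $K$, and none is in the home, which is connected and free of blue agents. So some red agent is on the leaf of a blue node of $K$. That blue agent has score at most $N/2$, but an empty node of $K_2$ offers her $b-1\ge N-5$. Hence at most one red agent has score $0$.

It follows that at most $19$ red agents are outside the home, and that at least $(R-20)/(2p+1)\ge6$ hubs are red. If some hub is empty, then some red agent is outside $X$, and her score is at most $5$. An empty hub that is not a gate would offer her at least $6$, so all $501p$ such hubs are red. An empty gate would then offer her at least $501p/(44p+1)>5$. We conclude that the red agents occupy exactly $X$.

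Blue agents now have score at most $N/9$ in $K_2$ and at most $N/6+1$ in $\Gamma_N$. An empty node of $K_0\cup K_1$ would offer them at least $(N-5)/5$, so these $N-3$ nodes are all blue. An empty node of $\Gamma_N$ offers at least $\lfloor N/6\rfloor$ to the other three blue agents, so all three are in $\Gamma_N$. This contradicts Lemma~\ref{lem:gadget} with $U=K_0\cup K_1$.

\case{Case 2: $b<3R$ and all blue agents have positive score.}
Blue leaves have blue neighbors, so only $O(p)$ blue agents are outside the blocks. As there are $N$ block nodes, all but $O(1)$ blocks contain a blue agent. Each such block is adjacent to a blue hub, so at least $R/2-O(1)$ hubs are blue. Blue agents on block nodes have score at most $2$. We first show that all hubs are blue.

Suppose that a blue agent on a block node is adjacent to a red hub $h$, so that her score is $1/2$. An empty hub would offer her at least $\frac{R/2-O(1)}{R/2+44p+O(1)}>\frac12$, so $X$ is full. The agent on $h$ has score at most $\frac{R/2+44p+O(1)}{R/2-O(1)}<\frac54$. Take an empty node of $K_2$ that is not adjacent to $h$, with $x$ blue and $y$ red neighbors. Then $x+y\ge8$ and $x\le(1+y)/2$. So either $x\le3$ and $y\ge5$, or $x\ge4$ and $y\ge2x-1$. In both cases the node offers $y/(1+x)\ge5/4$ to the agent on $h$, a contradiction.

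So the blocks next to a red hub contain no blue agent, and only $O(1)$ hubs are red. An empty hub would offer blue agents at least $\frac{R/2-O(1)}{44p+O(1)}>2$, so $X$ is full. If a hub $h$ is red, its agent has score at most $\frac{44p+O(1)}{R-O(1)}<\frac14$. With $x,y$ chosen as above, we now have $x+y\ge8$ and $x\le2y+2$. This gives $y\ge2$ and $y/(1+x)\ge2/7$, again a contradiction. Thus all hubs are blue.

Let $z\in K_2$ be empty. It has at least $8$ blue neighbors, hence at least $3$ red ones. By $(\ast)$, all red agents have positive score. So the leaf of $z$ is empty, no block node is red, and some block node is empty. The latter offers $2$ to all blue agents outside $X$, so they have score at least $2$, and no leaf is blue. The offer of $z$ gives $(b+8)/(r+1)\le2$. A blue agent in $K$ would have score at most $(b+7)/(r+1)<2$, so $b=0$. A blue node of $\Gamma$ must then be a $\beta$-node with no red neighbor.

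Red leaves have red neighbors, so $r\ge R/2-8$. Suppose that $K_0$ has an empty node. It offers red agents at least $(r-1)/3$. They have score $1$ on leaves and at most $(r+4)/5$ in $K_1\cup K_2$, so all of them are in $K_0\cup\Gamma$, and $r\ge R-8$. Some red agent is in $\Gamma$, where her score is at most $R/4+1<(r-1)/3$, a contradiction.

Hence $K_0$ is entirely red, and $\Gamma_R$ has no blue node. An empty node of $\Gamma_R$ offers at least $\lfloor R/4\rfloor$ to the other three red agents. They would have score at most $R/5$ in $K_1\cup K_2$, and at most $2$ in $\Gamma_N$ or on a leaf. So all three are in $\Gamma_R$, contradicting Lemma~\ref{lem:gadget}.

\case{Case 3: some blue agent has score $0$.}
By $(\ast)$, at most one blue agent has an empty neighbor. So $b\le1$, and at most $R+10$ leaves are blue. As before, only $O(p)$ block nodes are not blue. Let $t$ be the number of blue hubs. We claim that $t=O(1)$.

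Assume that $t\ge2$. Then $X$ is full, and exactly $t$ red agents are outside $X$. There are at most $R+1$ agents in $K$, each adjacent to at most $8$ gates. All blue gates but one have at least $p$ occupied neighbors in $K$, so only $O(1)$ gates are blue. Some empty node of $K_2$ therefore has $8$ red gates and at most one blue neighbor. It offers every red agent at least $(r+7)/2>2$. So no block node or leaf is red, and $r\ge t-8$. On the other hand, some red gate is adjacent to at least $p$ blue block nodes, and its agent has score at most $R/p=1001$. Thus $(t-1)/2\le1001$, as claimed.

At most $t(2p+1)$ blue agents in the home, and at most $18$ outside it, have positive utility. The welfare is therefore at most $R+t(2p+1)+18=O(p)$.
\end{proof}

\subsection{Three or More Types}

The recoloring in Lemma~\ref{lem:two-upper} works because a single agent separates all other agents from the empty nodes. With three types, two agents of different types can share this role, and then even the best equilibrium may have constant welfare.

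\begin{theorem}\label{thm:three}
For every fixed $k\ge3$, the price of stability of modified $k$-Schelling games with $n$ agents, and at least two per type, is $\Theta(n)$.
\end{theorem}

\begin{proof}
The upper bound follows from the price of anarchy, which is $\frac{2n(n-k)}{n+2}$ \citep{KKV21}. For the lower bound, let $n$ be large; asymptotic notation hides constants that depend on $k$. There are $k-1$ \emph{small} types with $8$ agents each, so there are $s=8(k-1)\ge16$ small agents. The other $N=n-s$ agents are blue. Let $q=20s$. The topology has the following parts.
\begin{itemize}
\item The \emph{home} has $n$ nodes: two \emph{hubs} $h_1,h_2$, each with $s-6$ private leaves, and $n-2s+10$ \emph{middle} nodes adjacent only to the two hubs.
\item A clique $K$ has $N-2s-1$ nodes, numbered consecutively. For $i\in[q]$, let $K_i$ contain those whose number is $i$ modulo $q$.
\item For each $i\in[q]$, a clique consists of four \emph{classes} $Z_i^1,Z_i^2,Z_i^{12},Q_i$ of $5s$ nodes each. The first three are completely joined to $K_i$ and to the hubs named in their superscripts. We call their union $Z_i$, and we write $Z=\bigcup_iZ_i$ and $Q=\bigcup_iQ_i$.
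\item There are $s$ gadgets attached to $K$, whose union $\Gamma$ is completely joined to $Z_1$. For $3\le B\le s+1$, $\Gamma_B$ is an $(\lfloor\frac N{2B+2}\rfloor,B)$-gadget whose $\beta$-nodes are joined to all of $Q$. Finally, $\Gamma_0$ is an $(\lfloor N/4\rfloor,3)$-gadget whose $\alpha$-nodes are joined to all of $Q$, and whose $\beta$-nodes are joined to both hubs. The neighbors of each gadget node in $K$ form an initial segment of $K$.
\end{itemize}
Call two adjacent nodes \emph{twins} if their other neighbors coincide. Nodes in the same class are twins. Distinct segment lengths differ by $\Theta(N)$, so every node of $K$ has $\Theta(N)$ twins.

Filling $K$ with blue agents and placing all other agents on middle nodes shows that $\opt\ge n-O(1)$. To obtain an equilibrium, choose two small types, and place each on one hub and seven of its leaves. Fill the rest of the home with the remaining agents. Only the hubs have empty neighbors. So empty nodes offer at most $1$ to the fourteen chosen agents on leaves, whose score is $1$, and they offer $0$ to everybody else.

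Now fix any equilibrium, and let $b$ be the number of blue agents in $K$. We show that its welfare is $O(1)$.

\case{Case 1: $b<3s$.}
All but $O(1)$ agents are blue agents on middle nodes, so it suffices to show that neither hub is blue. Suppose that one is, and fix a blue agent $m$ on a middle node. An empty hub would offer her $\Omega(N)$, so both hubs are occupied. Her score is $2$ if both are blue, and $1/2$ otherwise.

A full class contains at least $4s$ blue agents. An empty node joined to such a class would offer $m$ at least $4s/(s+1)>2$. Every $K_i$ has an empty node, so no class in $Z$ is full, and hence no $Q_i$ is full either.

Choose $i\ge2$ such that $K_i\cup Z_i\cup Q_i$ contains no small agent. If $h_j$ were the only blue hub, an empty node of $Z_i^j$ would offer $m$ at least $1$. So both hubs are blue. An empty node of $Z_i^{12}$ then shows that all blue agents outside the hubs have score at least $2$. In particular, no leaf is blue. A blue node of $K\cup Z\cup Q$ would have an empty twin, which would offer $m$ strictly more than $2$. So there is no such node. Within $\Gamma$, only the two $\beta$-nodes of $\Gamma_0$ can now have two blue neighbors. Hence $N\le n-2(s-6)+2$, that is, $s\le14$. This is a contradiction.

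\case{Case 2: $b\ge3s$.}
We show that this case cannot occur. If $K$ has an empty node, it offers blue agents at least $(b-1)/(s+1)>2$. Then no middle node or leaf is blue, so $b=N-O(1)$ and the offer is at least $N/(s+1)-O(1)$. Nodes outside $K\cup\Gamma$ have at most $N/q+O(1)$ blue neighbors, so none of them is blue. If $K$ is full, then exactly $3s+1$ agents are outside it. Either way, $b=N-O(1)$, and at most $3s+1$ agents are outside $K\cup\Gamma$. Thus every class has an empty node, and some middle node is empty.

We claim that $K\cup\Gamma\cup Z$ contains no small agent. Every node of $K\cup\Gamma$ has at least $N/(2s+4)-O(1)$ blue neighbors, so a small agent there has score at most $(14s+28+o(1))/N$. In $Z$, she has score $O(1/N)$. Suppose that a small type has an agent $u$ in $K\cup\Gamma\cup Z$, and choose her in $Z$ if possible. If $u$ is in $Z_i$, an empty node of $Q_i$ offers her friends $\Omega(1)$. Otherwise, an empty neighbor of $u$ in $Z$ offers them at least $(q-o(1))/N$, where $q>14s+28$. In both cases, all her friends are outside $K\cup\Gamma\cup Z$ and have positive score. Middle nodes and leaves are adjacent only to hubs, so one of these friends is on a hub or in $Q$. That friend has an empty neighbor of constant degree, which offers $u$ a score of $\Omega(1)$. This contradiction proves the claim.

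An empty node of $K$ would now offer $N-O(1)$ to a blue agent outside $K$, whose score is at most $3N/4+O(1)$. So $K$ is entirely blue. The other $2s+1$ blue agents cannot fill the $4s$ nodes of $\Gamma$. An empty node of $\Gamma$ offers them at least $N/(4s+4)-O(1)$, which exceeds $N/q+O(1)$. So all of them are in $\Gamma$, and $Z$ is empty.

Let $e$ be the number of agents in $Q$. We have $e\ne1$. Indeed, a lone agent in $Q$ would have score $0$ and an empty neighbor. By $(\ast)$, her friends would have positive scores and no empty neighbors. But then one of them would be on a hub, next to an empty middle node.

Next, if $e=0$, then both hubs are occupied. Suppose instead that $h_2$, say, is empty. All agents of a small type that holds no hub have score $0$, so by $(\ast)$ they have no empty neighbors. Such a type exists. Hence $h_1$ is occupied, and all such types lie on its leaves. Again by $(\ast)$, the type that holds $h_1$ has no agent on a leaf of $h_2$. So at least $s-1-(s-6)=5$ agents are on middle nodes, and all of them belong to this type. They have score $1$. At most two of their enemies, those on the $\beta$-nodes of $\Gamma_0$, are adjacent to $h_2$. So $h_2$ offers them at least $4/3$, a contradiction.

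Let $e'\le2$ be the number of occupied hubs. Up to an additive $O(1)$, the score that a blue agent has at a gadget node, or is offered there, is $N$ times the following \emph{value}:
\[
\begin{array}{c|cc}
 & \alpha\text{-nodes} & \beta\text{-nodes}\\ \hline
\Gamma_B & \dfrac1{2B+2} & \dfrac{B}{(2B+2)(e+1)} \rule{0pt}{20pt}\\[10pt]
\Gamma_0 & \dfrac1{4(e+1)} & \dfrac3{4(e'+1)}
\end{array}
\]
If $e=0$, then $e'=2$, and all nodes of $\Gamma_0$ have value $\lambda=1/4$. In every other gadget, the $\alpha$-nodes are below $\lambda$ and the $\beta$-nodes are above it. If $e\ge2$, all nodes of $\Gamma_{e+1}$ have value $\lambda=1/(2e+4)$. For $3\le B<e+1$, the $\alpha$-nodes of $\Gamma_B$ are above $\lambda$ and its $\beta$-nodes are below. The reverse holds for $B>e+1$, and for $\Gamma_0$.

In both cases, exactly $2s-2$ nodes have value above $\lambda$, and the nodes of value $\lambda$ form one gadget. At equilibrium, no empty node of $\Gamma$ has a higher value than an occupied one. So exactly three of the $2s+1$ blue agents in $\Gamma$ are in that gadget. This contradicts Lemma~\ref{lem:gadget}, where $U$ consists of $K$ and the blue nodes of the other gadgets.
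\end{proof}

\subsection{Balanced Games}

The games above have one very large type. For balanced games the price of anarchy is $2k$ \citep{KKV21}, and we show that the price of stability is of the same order.

\begin{theorem}\label{thm:balanced}
For every $k\ge4$, the price of stability of balanced modified $k$-Schelling games is at least $k/3$. With at least two agents per type, it is therefore $\Theta(k)$.
\end{theorem}

\begin{proof}
Fix $0<\theta<1-2/k$ and let $\gamma=(1+\theta)/2$. Take a large $t\equiv1\pmod k$, and a multiple $p=\theta t+O(1)$ of $k$. The topology is a clique of $t$ hubs, each with $p$ private leaves. There are $n=t(p+1)-1$ agents, $n/k$ of each type, so exactly one node is empty. All but at most $k$ of the stars can be made full and monochromatic, so $\opt\ge(1-o(1))n/2$. Any assignment in which one type holds all hubs is an equilibrium. Indeed, all agents of that type have score at least $1$, and the empty leaf offers $0$ to the others.

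Consider any equilibrium. The empty node is not a hub, since two of its $p>k$ leaves would hold friends, violating $(\ast)$. So it is a leaf of some hub $h$, say a red one. All red agents other than the one on $h$ have score at least $1$. In particular, red leaves have red hubs. Let $\rho t$ be the number of red hubs. Then $n/k\le\rho t(p+1)$, so $\rho\ge1/k-o(1)$.

Each red hub other than $h$ has at least $(t+p)/2$ red neighbors, and hence at least $(t+p)/2-\rho t$ red leaves. Counting red agents gives
\[
\rho(\gamma-\rho)\le\theta/k+o(1).
\]
On the interval $[1/k,\gamma-1/k]$, which is nonempty because $k\ge4$, the left side is at least $(\gamma-1/k)/k>\theta/k$. Hence $\rho\ge\gamma-1/k$ for large $t$.

An agent on a leaf has utility at most $1/2$, and it is positive only if she is red or her hub is not red. So the welfare is at most
\[
t+\frac12\Big(\frac nk+(1-\rho)tp\Big)\le\Big(1-\gamma+\frac2k+o(1)\Big)\frac n2 .
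\]
Letting $t\to\infty$, and then $\theta\to1-2/k$, gives the bound $k/3$.
\end{proof}

\section{Conclusion and Possible Extensions}

We have determined how the price of stability of modified Schelling games grows with $n$ for every fixed number of types, and how it grows with $k$ for balanced games. The exact constants remain open. For one type, the worst case as $n\to\infty$ lies between $15/14$ and $1470/1339$. For balanced games with $k\ge4$, it lies between $k/3$ and $2k$. The constant in Theorem~\ref{thm:three} depends on $k$, so the theorem does not settle the case in which $k$ grows with $n$.

All our lower bounds use large cliques, and it would be interesting to know whether trees or graphs of bounded degree admit much better equilibria. One may also ask whether two and three types behave differently under the standard utility $F/(F+E)$ when no agent is stubborn.

\begin{thebibliography}{99}

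\bibitem[Agarwal et~al.(2020)]{AEGV20}
A.~Agarwal, E.~Elkind, J.~Gan, and A.~A. Voudouris.
Swap stability in Schelling games on graphs.
In \emph{AAAI}, 2020.

\bibitem[Bil\`o et~al.(2022)]{BBLM22}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Tolerance is necessary for stability: Single-peaked swap Schelling games.
In \emph{IJCAI}, 2022.

\bibitem[Chauhan et~al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
Schelling segregation with strategic agents.
In \emph{SAGT}, 2018.

\bibitem[Deligkas et~al.(2026)]{DESV26}
A.~Deligkas, E.~Eiben, \v{S}.~Schierreich, and A.~A. Voudouris.
Network allocation games with anonymous preferences.
In \emph{SAGT}, 2026. arXiv:2607.23248.

\bibitem[Elkind et~al.(2019)]{EGISV19}
E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
Schelling games on graphs.
In \emph{IJCAI}, 2019. arXiv:1902.07937.

\bibitem[Kanellopoulos et~al.(2021)]{KKV21}
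P.~Kanellopoulos, M.~Kyropoulou, and A.~A. Voudouris.
Modified Schelling games.
\emph{Theoretical Computer Science}, 880:1--19, 2021. arXiv:2005.12149.

\bibitem[Kanellopoulos et~al.(2023)]{KKV23}
P.~Kanellopoulos, M.~Kyropoulou, and A.~A. Voudouris.
Not all strangers are the same: The impact of tolerance in Schelling games.
\emph{Theoretical Computer Science}, 971:114065, 2023.

\bibitem[Kreisel et~al.(2021)]{KBFN21}
L.~Kreisel, N.~Boehmer, V.~Froese, and R.~Niedermeier.
Equilibria in Schelling games: Computational hardness and robustness.
arXiv:2105.06561, 2021.

\bibitem[Schelling(1969)]{S69}
T.~C. Schelling.
Models of segregation.
\emph{American Economic Review}, 59(2):488--493, 1969.

\bibitem[Schelling(1971)]{S71}
T.~C. Schelling.
Dynamic models of segregation.
\emph{Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
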